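# How Much Can Adaptive Data Augmentation Save? The Dimension-Free Minimax Generation Budget, up to Subpolynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data augmentation decides during training which class a generator should sample next. We determine how many samples this requires when the goal is an $\varepsilon$-stationary point of a smooth nonconvex population loss in arbitrary dimension. We assume an exact generator for $K\le\varepsilon^{-2}$ classes, sample gradients of norm at most 1, and within-class gradient standard deviations that average at most $\sigma\in[\varepsilon,1]$ at every parameter. Let $T$ be the iteration complexity of exact gradient descent. The minimax budget is
$$T\Big(K+\frac{\sigma^2}{\varepsilon^2}\Big)+\min\Big\{\frac{K\sigma^2}{\varepsilon^2},\ K^{1/3}\Big(\frac{T\sigma}{\varepsilon^2}\Big)^{2/3}\Big\}.$$
The first term is the cost of Neyman allocation with all variances known. The second is the cost of exploration, which stays bounded as $T$ grows, even if the noisy classes keep changing. If the classes are chosen in advance, as in random augmentation, the budget is $T(K+\sigma\min\{1,K\sigma\}/\varepsilon^2)$. Our upper bounds lose logarithmic factors. Our lower bounds lose an arbitrarily small power of $\varepsilon$, require $T$ to be polynomially related to $1/\varepsilon$, and use very high dimension. They hold for learners with unlimited computation and data reuse.

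## 1. Introduction

When training data come from a large generative model, a new sample is expensive and a stored one is almost free. It is then natural to choose the class of each new sample by looking at the current model. Tang et al. [1] do this with a bandit rule, ADAMAB, that targets the *gradient shifting*: the squared distance between the estimated and population gradients. They report gains over random augmentation and give a convergence bound.

That bound does not show an advantage for adaptivity. It has a residual term, its constants depend on the number of parameters, and it is not compared with any lower bound for random augmentation. This leaves two questions. What is the smallest possible generation budget? How much of the saving requires adaptivity?

Both are complicated by data reuse. The noisy classes change as the model moves, so a bandit may have to explore again at every step. Stored samples could reduce this cost, but the model depends on them and may have overfitted them. A lower bound, in turn, must exclude every way of exploiting stored samples.

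Our contributions, under the assumptions of Section 3.1, are as follows.

1. **An estimator that explores once.** We keep probe sets that locate noisy classes and are discarded the first time they fire. For any adaptive sequence of gradient queries, the total cost is the Neyman budget plus a term bounded independently of the number of queries, up to logarithms.
2. **Matching lower bounds for all learners.** In sufficiently high dimension and for polynomially related $T$ and $1/\varepsilon$, every term of this budget is necessary up to an arbitrarily small power of $\varepsilon$.
3. **The value of adaptivity.** We determine the best non-adaptive budget to the same precision. For $\sigma\ge1/K$, adaptivity replaces the noise coefficient $\sigma$ by $\sigma^2$. The largest possible saving is a factor $\varepsilon^{-2/3+o(1)}$.

## 2. Related Works

### 2.1 Class Selection and Stratified Sampling

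Choosing which class to sample is known as active class selection [2]. Recent work applies it to synthetic data [1, 3]. For estimating one mean, the best allocation is proportional to the standard deviations [4], and bandit methods can learn such allocations [5, 6, 7].

The closest result is that of Carpentier and Munos [6]. They show that the minimax excess variance over Neyman allocation is of order $K^{1/3}n^{-4/3}$ for one fixed integrand, up to logarithms. Our exploration term has the same origin. We determine how it grows, and then saturates, along an adaptive sequence of integrands. Stratified and bandit sampling have also been used to accelerate SGD on a given dataset [8, 9].

### 2.2 Adaptive Data Analysis

A holdout set can answer many threshold queries if few are answered positively [10, 11]. Our probes use this idea. We combine it with randomized inspection and inverse-probability weights, in the spirit of [12], so that replacing probes costs no more than Neyman sampling, up to logarithms.

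Our lower bound borrows from interactive fingerprinting [13, 14] the idea that accurate answers expose samples, which can then be made useless. Our learner sees entire loss functions, so the queries cannot be hidden from it. This difficulty is also studied in [15, 16].

### 2.3 Lower Bounds for Stationary Points

Chain constructions give tight bounds on oracle calls [17, 18]. Chen et al. [19] allow stored samples but charge every evaluation. These results do not bound a generation budget, for which evaluations are free. The appropriate model is the global oracle of Foster et al. [20]; Arora et al. [21] noted the lack of nonconvex lower bounds in it. We therefore give a self-contained construction that also controls the noise of each class. Its use of a periodic variable to remove unwanted stationary points is inspired by [22].

## 3. Methodology

### 3.1 Problem Definition and Challenges

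Class $C\in[K]$ has distribution $P_C$. A sample $z$ has a differentiable loss $f(\cdot;z)$ on $\mathbb R^D$. Define
$$L(w)=\frac1K\sum_C\mathbb E_{P_C}f(w;z),\qquad \sigma_C(w)^2=\mathbb E_{P_C}\big\|\nabla f(w;z)-\mathbb E_{P_C}\nabla f(w;z)\big\|^2 .$$

**Assumption 1 (smoothness).** $\nabla L$ is $\beta$-Lipschitz and $L(0)-\inf L\le\Delta$.

**Assumption 2 (bounded gradients).** $\|\nabla f(w;z)\|\le1$ for all $w,z$.

**Assumption 3 (average noise).** $\frac1K\sum_C\sigma_C(w)\le\sigma$ for all $w$.

The first two are the assumptions of [1], with the Euclidean norm in place of $\ell_\infty$. The third is automatic for $\sigma=1$. Smaller values describe, for example, tasks in which only a few classes are noisy at any one parameter.

A *strategy* makes $n$ requests. Each names a class $C$ and receives the entire function $f(\cdot;z)$ for a fresh $z\sim P_C$. The strategy then outputs $\hat w$. It knows $K,\sigma,\beta,\Delta,\varepsilon,D$, and its computation is unrestricted.

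Let $n_{\rm ad}$ be the least $n$ such that, in every dimension, some strategy achieves $\|\nabla L(\hat w)\|\le\varepsilon$ with probability at least $2/3$ on every instance. Define $n_{\rm fix}$ in the same way, but with the classes chosen in advance, possibly at random.

Throughout, $\varepsilon\le\sigma\le1$, $K\le\varepsilon^{-2}$ and $T:=\beta\Delta/\varepsilon^2\ge1$. Put $J=\lceil\log_2(2T/\varepsilon)\rceil$ and
$$\mathcal B_{\rm ad}=T\Big(K+\frac{\sigma^2}{\varepsilon^2}\Big)+\min\Big\{\frac{K\sigma^2}{\varepsilon^2},K^{1/3}\Big(\frac{T\sigma}{\varepsilon^2}\Big)^{2/3}\Big\},\qquad \mathcal B_{\rm fix}=T\Big(K+\frac{\sigma\min\{1,K\sigma\}}{\varepsilon^2}\Big).$$

### 3.2 Gradient Estimation with Disposable Probes

A *query* is a map $\phi$ from samples to the unit ball of a Euclidean space, such as $\nabla f(w;\cdot)$. Its value is $\bar\phi=\frac1K\sum_C\mathbb E_{P_C}\phi$.

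The estimator sorts deviations by size into *shells* $a=2,1,\frac12,\dots$, ending at the first $a\le\varepsilon/2$. It sorts them by frequency into *levels* $h=1,\frac12,\dots,\theta$, where level $h$ means probability about $h^2$. Given a parameter $\lambda$, put
$$q(a,h)=\min\{1,\lambda ah^3/K\},\qquad n(a,h)=\lceil\max\{\lambda ah/K,\ h^{-2}\}\rceil .$$

> **Algorithm 1.** Parameters: $\lambda$, a dyadic $\theta\le1$, and an integer $R$.
>
> For each class $C$, shell $a$ and level $h>\theta$, generate a *probe* of $R/h^2$ samples from $P_C$.
>
> On query $\phi$, draw one fresh $z_C$ from each class and set $b_C=\phi(z_C)$. Let $Y_{C,a}(z)=\phi(z)-b_C$ if this vector has norm in $(a/2,a]$, and let it be zero otherwise. For each pair $(C,a)$:
>
> 1. Draw $U$ uniformly from $[0,1]$. Visit the levels in decreasing order for as long as $U\le q(a,h)$.
> 2. A visited probe *fires* if at least $R$ of its samples have $Y_{C,a}\ne0$. At the first firing, replace that probe by a fresh one, select its level, and stop. If level $\theta$ is reached, select $\theta$.
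> 3. If $h$ was selected, let $\hat Y_{C,a}$ be the mean of $Y_{C,a}$ over $n(a,h)$ fresh samples, divided by $q(a,h)$. Otherwise let $\hat Y_{C,a}=0$.
>
> Answer $g=\frac1K\sum_C\big(b_C+\sum_a\hat Y_{C,a}\big)$.
>
> The *truncated variant* never selects level $\theta$.

Probes for rare events are large and costly to replace, so they are seldom visited. The weight $1/q$ compensates for this.

**Theorem 1 (Cost of controlling the gradient shifting).** *Let $T$ be an integer. Let $\phi_1,\dots,\phi_T$ be queries, each chosen after seeing the earlier answers, whose within-class standard deviations average at most $\sigma$. With suitable parameters, Algorithm 1 or its truncated variant satisfies $\mathbb E\|g_t-\bar\phi_t\|^2\le\varepsilon^2$ for every $t$. It generates $O(J^4\mathcal B_{\rm ad})$ samples in expectation.*

The theorem applies to any optimizer that sees the data only through these answers. We prove it in Appendix A.1.

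### 3.3 The Minimax Budget

**Theorem 2 (Minimax generation budget).** *In the setting of Section 3.1,*
$$n_{\rm ad}=O(J^4\mathcal B_{\rm ad}),\qquad n_{\rm fix}=O(\mathcal B_{\rm fix}).$$
*For every $\eta\in(0,1)$ there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\varepsilon^{-\eta}\le T\le\varepsilon^{-1/\eta}$, then*
$$n_{\rm ad}\ge\varepsilon^{\eta}\mathcal B_{\rm ad},\qquad n_{\rm fix}\ge\varepsilon^{\eta}\mathcal B_{\rm fix}.$$

The upper bounds are proved in Appendix A.2. For the lower bounds, Appendix B builds a chain of mean-estimation problems in which each accurate answer makes some samples useless for all later rounds. It then turns the chain into a smooth loss and distributes the samples among the classes in three ways.

## 4. Consequences

All comparisons below hold in the range and to the precision of Theorem 2.

**Exploration eventually becomes free.** Its cost grows like $T^{2/3}$ until it reaches $K\sigma^2/\varepsilon^2$. Once $T\ge\min\{K,\sigma^2/\varepsilon^2\}$, the Neyman budget dominates it. In particular, for $\beta=\Delta=1$ and $\sigma\ge1/K$:

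| Class selection | Minimax budget | At $K=1/\sigma=\varepsilon^{-2/3}$ |
|---|---|---|
| Chosen in advance | $\sigma\varepsilon^{-4}+K\varepsilon^{-2}$ | $\varepsilon^{-10/3}$ |
| Adaptive | $\sigma^2\varepsilon^{-4}+K\varepsilon^{-2}$ | $\varepsilon^{-8/3}$ |

**This example gives the largest possible saving.** We have
$$\mathcal B_{\rm fix}/\mathcal B_{\rm ad}\le1+\min\{K,\ 1/\sigma,\ \sigma/(K\varepsilon^2)\}\le1+\varepsilon^{-2/3},$$
because the three entries have product $\varepsilon^{-2}$. When $\sigma$ is constant, no selection rule improves the worst-case exponent.

## 5. Conclusions

For exact generators and bounded gradients, we have determined the dimension-free generation budget of adaptive and non-adaptive augmentation, up to subpolynomial factors in the polynomial regime. Stored samples are enough to locate the noise, while fresh samples estimate the gradient. Our lower bounds use superpolynomial dimension and artificial losses, so they leave room for better rates on particular architectures.

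## Appendix A. Convergence Analysis

### A.1 Proof of Theorem 1

The parameters chosen below satisfy $\lambda\ge1$ and $\lambda,1/\theta\le2^{O(J)}$. In a given round, write $p=P_C(Y_{C,a}\neq0)$. Call a probe of level $h$ *correct* if it would fire when $p\ge2h^2$ and would not fire when $p\le h^2/2$.

**Lemma 1.** *With probability $1-O(KJ^2T^2e^{-R/6})$, every probe present at the start of a round is correct in that round.*

*Proof.* Draw in advance all $O(KJ^2T)$ probes that could be used, and fix one. Consider the run with the same randomness in which this probe is never allowed to fire. The queries and the vectors $b_C$ of that run are independent of the probe. By Chernoff's bound, the probe is incorrect in a given round of that run with probability at most $e^{-R/6}$. The true run has the same queries and vectors $b_C$ up to and including the round in which the probe fires and is discarded. A union bound finishes the proof. ∎

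Fix a round. Condition on the past, the current probes and the $b_C$, and suppose that the probes are correct. Put
$$s_C^2=\mathbb E_{P_C}\|\phi-b_C\|^2,\qquad \bar s=\frac1K\sum_Cs_C .$$
Then $a\sqrt p\le2s_C$. Before conditioning, Minkowski's inequality gives $\mathbb E\bar s^2\le2\sigma^2$.

For the pair $(C,a)$, let $h$ be the largest level whose probe would fire, or $\theta$ if there is none. Correctness gives $p<8h^2$, and also $p>h^2/2$ if $h>\theta$. Since $q(a,\cdot)$ is nondecreasing, the algorithm selects $h$ with probability exactly $q=q(a,h)$ and otherwise selects nothing.

**Error.** The estimate $\hat Y_{C,a}$ is therefore unbiased for $\mathbb E Y_{C,a}$. Since $q\,n(a,h)\ge\lambda ah/K$, its variance is at most
$$\frac{a^2p}{q\,n(a,h)}+\mathbf 1_{q<1}\frac{a^2p^2}{q}\le\frac{Ka\sqrt p}{\lambda}\Big(\frac{\sqrt p}h+\frac{p^{3/2}}{h^3}\Big)=O\Big(\frac{Ks_C}\lambda\Big).$$
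The estimates are conditionally independent, so $g$ has variance $O(J\bar s/\lambda)$. Deviations below the last shell contribute bias at most $\varepsilon/4$. In the truncated variant, an omitted pair has mean of norm at most $ap=O(s_C\theta)$. This adds bias $O(J\bar s\theta)$.

**Cost.** The expected cost of the pair is at most
$$q\big(n(a,h)+R/h^2\big)\le(R+2)\lambda ah/K .$$
If $h>\theta$, then $ah=O(s_C)$. A round therefore costs $K+O(JR\lambda(\bar s+\theta))$, and the term $\theta$ is absent in the truncated variant. The initial probes cost $O(KJR/\theta^2)$.

**Parameters.** If some probe is incorrect, the conditional mean squared error and cost are still $2^{O(J)}R$. By Lemma 1, taking $R$ to be a large multiple of $J$ makes this event negligible. Take $\lambda$ to be a large multiple of $J\sigma/\varepsilon^2$, so that the expected variance is at most $\varepsilon^2/2$.

For the basic variant, choose $\theta\asymp\min\{1,(K\varepsilon^2/(T\sigma))^{1/3}\}$. The total cost is
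$$O\big(J^3\big[TK+T\sigma^2/\varepsilon^2+K^{1/3}(T\sigma/\varepsilon^2)^{2/3}\big]\big).$$
For the truncated variant, choose $\theta$ to be a small multiple of $\varepsilon/(J\sigma)$. The additional bias then has $L^2$ norm at most $\varepsilon/4$, and the total cost is
$$O\big(TK+J^3T\sigma^2/\varepsilon^2+J^4K\sigma^2/\varepsilon^2\big).$$
Both variants have mean squared error at most $\varepsilon^2$. Use the cheaper one. ∎

### A.2 Upper Bounds in Theorem 2

Run $w_{t+1}=w_t-g_t/\beta$ from $0$ for $\lceil50T\rceil$ steps, with mean squared gradient error at most $\varepsilon^2/25$. As in [1, Theorem 1], smoothness gives
$$L(w_{t+1})\le L(w_t)-\tfrac1{2\beta}\big(\|\nabla L(w_t)\|^2-\|g_t-\nabla L(w_t)\|^2\big).$$
A uniformly chosen iterate thus has $\mathbb E\|\nabla L\|^2\le2\varepsilon^2/25$, and is $\varepsilon$-stationary with probability at least $0.92$.

For $n_{\rm ad}$, use Theorem 1 and abort at ten times its bound on the expected cost. For $n_{\rm fix}$, note that $\sigma_C\le\min\{1,K\sigma\}$. Drawing $n_1$ fresh samples from each class gives variance at most $\sigma\min\{1,K\sigma\}/(Kn_1)$. So $O(\mathcal B_{\rm fix}/T)$ samples per step suffice. ∎

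## Appendix B. Lower Bounds

For sequences $x,\mu$ of $k$ vectors, write
$$\operatorname{err}(x,\mu)=\frac1k\sum_j\min\{1,\|x_j-\mu_j\|^2\}.$$
Derivatives are measured in operator norm. Let $\rho$ be a smooth radial 1-Lipschitz map that is the identity on the unit ball, with $\|\rho\|\le2$ and $\nabla^2\rho=O(1)$. Auxiliary notation is local to each subsection.

### B.1 A Chain That Uses Up Samples

Let $\Xi$ be a large integer, and let $k\le\Xi$, $\Xi^{-1}\le\nu\le\Xi$ and $N\le\Xi^{22}$. Put
$$\nu_+=\max\{1,\nu\},\qquad \tau=\Xi^{-6},\qquad d=\Xi^{32},\qquad M=\Xi^{36}.$$

**Colors.** A *color* is a pair $(r',r'')\in[M]^2$. Grid $r'$ partitions $\mathbb R^d$ into cubes of side $1/(10\sqrt d)$, shifted in every coordinate by the fraction $r'/M$ of a side. Partition $r''$ divides $\mathbb R$ into bins of length $\tau$, shifted by $r''\tau/M$.

Let $\varphi_{r'}:\mathbb R^d\to[0,1]$ be a product of smooth one-dimensional cutoffs. It vanishes within $1/(4M)$ of a side length from the walls of the grid, and equals 1 beyond $1/(3M)$ of a side length. Its first two derivatives are $\Xi^{O(1)}$. At any point, at most $d$ values of $r'$ have $\varphi_{r'}<1$.

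**The tree.** The children of each node are indexed by a color, a cube of that color's grid, and a bin of that color's partition. Each node $v$ carries an independent, uniformly random orthonormal frame $(\mu_v,u_{v,1},\dots,u_{v,N})$ in $\mathbb R^d$. Put
$$c_{v,i}=\mu_v+\nu u_{v,i}\quad(i\in[N]),\qquad c_{v,0}=\mu_v .$$
Every index $i$ *reaches* the root. It reaches a child of $v$ if it reaches $v$ and $\langle a,c_{v,i}\rangle$ lies in the child's bin, where $a$ is the center of the child's cube. *Reading record* $i\in[N]$ reveals $c_{v,i}$ at every node that $i$ reaches.

**The targets.** Let $r=(r_1,\dots,r_k)$ be a uniformly random sequence of colors. Let $E_j$ be the space of $\mathbb R^d$-valued functions of $r_1,\dots,r_{j-1}$, with the $L^2$ norm.

Given $x\in\prod_jE_j$ and $r$, let $a_j$ be the center of the cube of grid $r_j'$ containing $\rho(x_j(r))$. Thus $\|a_j\|\le3$. These colors and cubes determine a unique path $v^i_1,\dots,v^i_{k+1}$ from the root that is reached by $i$. Define
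$$G^i_j(x)(r)=c_{v^i_j,i}\prod_{l<j}\varphi_{r_l'}(\rho(x_l(r))),\qquad \bar G_j=\frac1N\sum_{i=1}^NG_j^i,\qquad G^*_j(x)(r)=\mu_{v_j^0}.$$
Each $G_j^*(x)$ is a unit vector of $E_j$, and record $i$ determines $G^i$.

The maps $G^i_j$ are *local*: the value at $r$ is a smooth function of $(x_l(r))_{l<j}$, bounded together with its first two derivatives by $\Xi^{O(1)}$. Smoothness holds because the product vanishes near every point at which the path changes.

**Lemma 2.** *For each $\delta\in(0,1)$ there is $A_\delta\ge1$ with the following property. Let $\Xi$ be sufficiently large and $N\ge A_\delta k\nu_+^2\log\Xi$. Let a randomized procedure read records adaptively and output $\hat x$. With probability at least $1-\Xi^{-2}$:*

*(a) $\|\bar G_j(x)\|\le2$ for all $j,x$.*

*(b) If $N=\Xi^{22}$, then $\|\bar G_j-G_j^*\|\le\delta$ and $\frac1N\sum_i\|G^i_j-G^*_j\|^2\le2\nu^2$ for all $j$, at every $x$.*

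*(c) If at most $k\nu_+^2/1000$ records are read, then $\|\bar G_j(\hat x)-G^*_j(\hat x)\|\le\delta$ for all $j$, and $\operatorname{err}(\hat x,G^*(\hat x))\ge1/16$.*

*Proof.* **Step 1: the average noise is small everywhere.** Fix $j$ and the earlier colors and cubes, and condition on the frames at earlier depths. Group the terms of $y=\frac\nu N\sum_iu_{v^i_j,i}$ by node. The groups are independent and uniformly directed, and their squared lengths sum to $\nu^2/N$. A subgaussian bound and a $\frac12$-net of the sphere give
$$\Pr(\|y\|>\delta/2)\le5^d\exp\big(-Nd\delta^2/(32\nu^2)\big).$$
Since $\|\rho\|\le2$, there are $\exp(O(kd\log\Xi))$ choices of $j$, colors and cubes. For large $A_\delta$, all these vectors have norm at most $\delta/2$, except with probability $e^{-d}$. This gives (a).

**Step 2: leaving the reference path.** Call $(i,r)$ *bad* at $x$ if some cutoff along $r$ is below 1, or if the paths of $i$ and $0$ differ. If $b$ is the fraction of bad pairs, Step 1 gives
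$$\|\bar G_j-G_j^*\|\le2\sqrt b+\delta/2.\tag{1}$$
Two reals at distance $t$ are separated by at most a fraction $t/\tau+1/M$ of the partitions. Neither $a_l$ nor $v^0_l$ depends on $r_l''$. Considering the first round at which the paths separate, we obtain
$$\Pr_r\big((i,r)\text{ is bad}\big)\le\frac{k(d+1)}M+\frac\nu\tau\sum_l\mathbb E_r|\langle a_l,u_{v_l^0,i}\rangle|.\tag{2}$$
By Bessel's inequality, the absolute inner products average at most $3/\sqrt N$ over $i$. For $N=\Xi^{22}$, this gives $b=O(\Xi^{-3})$ at every $x$. The difference $G_j^i(x)(r)-G_j^*(x)(r)$ has norm $\nu$ on good pairs and at most $2+\nu$ on bad ones. This proves (b).

**Step 3: what the procedure cannot see.** Fix $r,j$, and evaluate paths at $\hat x$. Let $I_j$ be the set of read records that reach $v_j^0$. For a fixed node $v$ and set $I$, let $\mathcal F$ be generated by the procedure's randomness, all frames other than that of $v$, and $(c_{v,i})_{i\in I}$.

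The event $\{v_j^0=v,\ I_j=I\}$ is $\mathcal F$-measurable, and so is the entire run on this event. Indeed, changing the frame at $v$ while preserving $(c_{v,i})_{i\in I}$ changes no record that was read, and no frame at an ancestor of $v$.

Given $\mathcal F$, the law of the frame at $v$ is invariant under orthogonal maps fixing $(c_{v,i})_{i\in I}$. The vectors $u_{v,i}$ for $i\notin I$, and the vector
$$y_j=\nu\mu_v-\sum_{i\in I}u_{v,i},$$
are orthogonal to all these fixed vectors. Each is therefore uniform on a sphere in a subspace of dimension at least $d-N$. Summing over $(v,I)$ gives
$$\mathbb E\langle a_j,y_j\rangle^2\le\frac{9(\nu^2+N)}{d-N},\qquad\mathbb E\big[\mathbf 1_{i\text{ unread}}\langle a_j,u_{v_j^0,i}\rangle^2\big]\le\frac9{d-N}.\tag{3}$$
By (2) and (3), bad pairs with $i$ unread have expected fraction $O(\Xi^{-3})$. Under the hypothesis of (c), read records form a fraction at most $1/\log\Xi$. Markov's inequality and (1) give the first claim of (c), except with probability $O_\delta(\Xi^{-3})$.

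**Step 4: accuracy removes records.** The sets $I_j$ decrease. A record in $I_{j+1}$ shares a bin with index $0$, so $|\langle a_j,u_{v_j^0,i}\rangle|\le\tau/\nu$. Put $n_j=|I_j\setminus I_{j+1}|$. The definition of $y_j$ and orthonormality give
$$\nu\langle a_j,\mu_{v_j^0}\rangle\le|I_1|\tau/\nu+3\sqrt{n_j}+|\langle a_j,y_j\rangle| .$$
Also $\langle a_j,\mu_{v_j^0}\rangle\le3$, and $n_j$ is an integer. Hence
$$\langle a_j,\mu_{v_j^0}\rangle\le3\sqrt{n_j}/\nu_++|I_1|\tau/\nu^2+|\langle a_j,y_j\rangle|/\nu .$$
Average over $j$ and $r$, using $\sum_jn_j\le|I_1|\le k\nu_+^2/1000$. The first term averages less than $0.1$, and the second is at most $1/\Xi$. By (3), the third has expectation $O(\Xi^{-4})$. So the average is at most $0.15$, except with probability $O(\Xi^{-4})$.

Cubes have diameter $0.1$, so $\frac1k\sum_j\|\rho\circ\hat x_j-G_j^*\|\ge3/4$. Each summand is at most $3\min\{1,\|\hat x_j-G_j^*\|\}$. Cauchy–Schwarz completes (c). ∎

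### B.2 From a Chain to a Smooth Objective

Fix a smooth step $S$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $0<S'\le2$ in between. By compactness, a positive lower bound on $S'$ gives positive lower bounds on $S$ and $1-S$.

Put $\zeta_0(v)=1-S(\|v\|/4-1)$. Let $\psi$ be a smooth, radial, nondecreasing function, equal to $\|v\|^2$ for $\|v\|\le8$ and constant for $\|v\|\ge9$. The letter $c$ denotes positive constants.

The first lemma realizes a time-dependent metric inside Euclidean space.

**Lemma 3.** *Let $\Omega=\mathbb R\times V_1\times\dots\times V_m$, where the $V_b$ are Euclidean spaces. At a point with first coordinate $t$, use the norm*
$$\|(\dot t,\dot v)\|_t^2=\dot t^2+\sum_bA_b(t)^2\|\dot v_b\|^2,$$
*where each $\log A_b$ is 1-Lipschitz. Let $\mathcal K\subset\Omega$ be compact and $p_0\in\mathcal K$.*

*There are an open subset $O$ of a Euclidean ball $\{\|w\|<3\}$ and smooth maps $\pi:O\to\Omega$ and $\chi,\tilde\chi:O\to[0,1]$ with the following properties. All constants are absolute.*

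*(a) $\pi(0)=p_0$, $\chi(0)=1$, and $\tilde\chi=1$ wherever $\chi>0$.*

*(b) The first two derivatives of $\pi,\chi,\tilde\chi$ are $O(1)$.*

*(c) If $u$ is smooth and supported in $\mathcal K$, then $\chi\cdot u\circ\pi$ and $\tilde\chi\cdot u\circ\pi$ extend smoothly by zero. For scalar $u$,*
$$\|\nabla(\chi\cdot u\circ\pi)\|\ge c\,\chi\,\|(\nabla u)\circ\pi\|_{t,*},$$
*where $\|\cdot\|_{t,*}$ is the dual norm.*

*Proof.* We use Fourier features [23]. Let $\xi$ have independent coordinates, each a sum of $n$ random signs divided by $\sqrt n$. The map $\Gamma(y)=(\cos\langle\xi,y\rangle,\sin\langle\xi,y\rangle)$ takes values in the unit sphere of a finite-dimensional $L^2$ space. Its first three derivatives are $O(1)$ by subgaussian moment bounds. For $\|y-y'\|\le\sqrt n$,
$$\langle\Gamma(y),\Gamma(y')\rangle=\prod_l\cos^n\big((y_l-y_l')/\sqrt n\big)\le e^{-\|y-y'\|^2/2}.$$

Let $\mathcal K'$ be a closed ball containing the unit $\|\cdot\|_t$-ball around every point $(t,v)\in\mathcal K$. For integers $i$, choose linear maps $M_i$ with $\|M_ip\|=\|p\|_i$. Choose a smooth $\vartheta\ge0$ supported in $[-1,1]$ with $\sum_i\vartheta(t-i)^2=1$. On $\mathcal K'$, define
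$$\Phi(p)=\big(\vartheta(t-i)\,\Gamma(M_ip)\big)_i .$$
Only finitely many components occur. Take $n$ large. Since norms at times within distance 1 are equivalent, $\Phi$ has unit norm, its first three derivatives are $O(1)$, and
$$\|\Phi(p)-\Phi(p')\|\ge c\min\{1,\|p-p'\|_t\}.$$
In particular, $\nabla\Phi$ is bounded below.

Let $O$ be the open $r_0$-neighborhood of $\Phi(\mathcal K)$, for a small constant $r_0$. If $w$ is within $r_0$ of $\Phi(p)$ with $p\in\mathcal K$, every minimizer of $\frac12\|w-\Phi\|^2$ on $\mathcal K'$ lies within $O(r_0)$ of $p$. On that ball the Hessian
$$\mathsf H=\nabla\Phi^\top\nabla\Phi-\langle w-\Phi,\nabla^2\Phi\rangle$$
lies between two positive constants. The minimizer $\pi(w)$ is therefore unique and smooth, with $\nabla\pi=\mathsf H^{-1}\nabla\Phi^\top$. Differentiating again bounds $\nabla^2\pi$.

Put $e(w)=8\|w-\Phi(\pi(w))\|^2/r_0^2$, $\chi=1-S(e)$ and $\tilde\chi=1-S(e-1)$. The products in (c) are supported within $r_0/2$ of $\Phi(\mathcal K)$, so they extend smoothly. The vector $\nabla\chi$ is normal to the image of $\Phi$, whereas $\nabla(u\circ\pi)=\nabla\Phi\,\mathsf H^{-1}\nabla u$ is tangent to it. This gives the inequality. Finally, translate $\Phi(p_0)$ to the origin. ∎

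The next lemma removes stationary points at which a function has a high value.

**Lemma 4.** *Fix $A$ and a Euclidean space. There are smooth functions $F_*(w,s,\omega)$ and $\alpha(s,\omega)$ such that $F_*(0)-\inf F_*$, $\alpha$, and the first two derivatives of both functions are $O(1)$, and the following holds. All constants depend only on $A$.*

*Let $u$ be smooth, with $u(0)=0$, $|u|\le A$, $\|\nabla u\|\le A$, and $u\ge14$ for $\|w\|\ge3$. Put $F=F_*+\alpha u$. At every point where $\|\nabla F\|\le c$, we have $u(w)<14$ and $\|\nabla u(w)\|=O(\|\nabla F\|)$.*

*Proof.* Let $\varsigma$ be smooth and nondecreasing, with bounded derivatives, $|\varsigma|\le5$, and $\varsigma(s)=s$ on $[-4,4]$. Put $A_1=16A^2(A+14)$ and
$$U=-\varsigma(s)+(S(s)-S(s-2))A_1\psi(w)+S(s-1)u(w),\qquad B=8+A_2S\big(\tfrac{s+1}6\big).$$
Since $U\le5$ for $s\le0$, a large constant $A_2$ ensures $B\ge U+3$ everywhere. For $\omega\in[0,3]$, let
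$$\Theta=U-\omega+S(\omega)(9-U)+S(\omega-1)(B-9)+S(\omega-2)(U+3-B).$$
This extends smoothly with period 3. With $I(t)=\int_{-\infty}^tS$, set
$$F=\Theta+I(\|w\|-3)+I(|s|-3).$$
This function has the stated form and bounds. Suppose that $\nabla F$ is small.

If $\omega\in[2,3]$, then $\partial_\omega F\le-1$, which is impossible.

If $\omega\in[1,2]$, then $S'(\omega-1)(B-9)\ge\frac12$. Hence $S(\omega-1)\ge c$ and $s\ge-1+c$. It follows that $\partial_sF\ge c$, using $B'$ for $s\le4$ and the last term of $F$ for $s\ge4$. This is also impossible.

So $\omega\in[0,1]$ and $S'(\omega)(9-U)\ge\frac12$. Thus $U<9$, and the coefficient $1-S(\omega)$ of $U$ is at least $c$. We exclude four ranges of $s$.

- For $s\le0$, we have $\partial_sF\le-c$.
- For $s\in[0,1]$, a small $\partial_sF$ forces $S'(s)A_1\psi\ge\frac12$. Then $S(s)\ge c$ and $\|w\|\ge c$, so the radial derivative in $w$ is at least $c$.
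- For $s\in[1,2]$, the bound $U<9$ gives $\|w\|\le1/(4A)$. Then $|u|\le\frac14$ and $\partial_sU\le-\frac12$.
- For $s\in[2,3]$, we have $\partial_sU\le-1$.

Therefore $s\ge3$ and $u=U+\varsigma<14$. Then $\|w\|<3$ and $\nabla_wF=(1-S(\omega))\nabla u$. ∎

Fix a depth $\ell\ge1$ and put $\delta_0=36^{-\ell}/200$. Call $\mu=(\mu_j)$ *nearly unit* if $|\|\mu_j\|^2-1|\le\delta_0/4$ for all $j$.

**Lemma 5.** *Let $k=m^\ell$ and $\Lambda\ge3$, and let $E_1,\dots,E_k$ be Euclidean spaces. On some Euclidean space there are a smooth function $F_0$ and smooth $E_j$-valued maps $X_j,Z_j$ with the following properties. Constants depend only on $\ell$.*

*(a) $F_0(0)-\inf F_0$ and $\sum_j\|Z_j\|$ are $O(k)$. For $i=1,2$, we have $\|\nabla^iF_0\|+\sum_j\|\nabla^iZ_j\|=O(1)$.*

*(b) Wherever $Z_j\neq0$, the first two derivatives of $X_1,\dots,X_{j-1}$ are $O(k^2/\Lambda)$.*

*(c) If $\mu$ is nearly unit and*
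$$\Big\|\nabla F_0(w)+\sum_j\nabla Z_j(w)^\top\mu_j\Big\|\le \frac{c}{m\log(m\Lambda)},$$
*then $\operatorname{err}(X(w),\mu)\le1/100$.*

*Proof.* A *stage* for $\kappa$ consecutive indices, with tolerance $\delta$ and slope $g$, consists of smooth maps $X_j(v)$ and a smooth function
$$h(\gamma,v)=h_0(\gamma,v)+\sum_j\langle Z_j(\gamma,v),\mu_j\rangle,\qquad\gamma\in[0,1].$$
The maps $h_0,Z_j,X_j$ do not depend on $\mu$. We require the following for all nearly unit $\mu$.

- **(S1)** $Z_j(0,\cdot)=0$ and $h(0,0)=0$. For $\|v\|\ge8$, $h$ does not depend on $\gamma$.
- **(S2)** The sum $\|\nabla^ih_0\|+\sum_j\|\nabla^iZ_j\|$ is $O(1)$ for $i=0,1$ and $O(\kappa)$ for $i=2$. Also $\nabla^iX_j=O(\kappa^i)$ for $i=0,1,2$.
- **(S3)** Wherever $Z_j\ne0$, the first two derivatives of the earlier maps $X_l$ of the stage are $O(\kappa^2/\Lambda)$.
- **(S4)** $h\ge-\delta$ and $h(1,v)\ge\operatorname{err}(X(v),\mu)-\delta$, with the error averaged over these $\kappa$ indices.
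- **(S5)** If $\partial_\gamma h>\delta$, then $\|\nabla_vh\|>g$.

**One index.** Take $X=\zeta_0(v)v$ and $h=\psi(v)+\zeta_0(v)(\gamma^2-2\gamma\langle v,\mu\rangle)$. Properties (S1)–(S3) are immediate. Property (S4), with $\delta=\delta_0$, follows from convexity of the squared norm and the identity
$$h=(1-\zeta_0)\psi+\zeta_0\big(\|v-\gamma\mu\|^2+\gamma^2(1-\|\mu\|^2)\big).$$
For $\|v\|\le4$, we have $\partial_\gamma h\le\delta_0/2+\|\mu\|\|\nabla_vh\|$. For $4\le\|v\|\le8$, we have $\|\nabla_vh\|\ge0.9\|v\|-2.7\ge0.9$. So (S5) holds with $g=\delta_0/4$.

**Merging $m$ stages.** Take consecutive stages $h_1,\dots,h_m$ with tolerance $\delta\le1/36$ and slope $g$. Choose a constant $H\ge1$ with $|h_b|\le H$. Put
$$B=\log(m\Lambda),\qquad W=3mB,\qquad s=t/W,\qquad\gamma_b(t)=S(t/B-3b+2),$$
$$A_b(t)=\min\Big\{\Lambda,\ \tfrac1m\exp\operatorname{dist}\big(t,[(3b-2)B,(3b-1)B]\big)\Big\}.$$
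Thus $A_b=1/m$ while $\gamma_b$ is rising, and $A_b=\Lambda$ outside $((3b-3)B,3bB)$. Define
$$U=\frac1m\sum_bh_b(0,v_b)-7\delta(s+1),\qquad Y=\frac1m\sum_b\big[h_b(\gamma_b(t),v_b)-h_b(0,v_b)\big],$$
$$V_\gamma=U+S(2\gamma)Y+2H(1-S(2\gamma))S(s+1)+S(2\gamma-1)(1-S(s-1)),$$
$$\zeta=S(s+3)S(4-s)\prod_b\zeta_0\big(\tfrac{v_b}{2m}\big),\qquad\tilde\zeta=S(s+4)S(5-s)\prod_b\zeta_0\big(\tfrac{v_b}{4m}\big).$$
On the support of $\zeta$, we have $\tilde\zeta=1$ and $|V_\gamma|\le5H$. Apply Lemma 3 with $\mathcal K=\operatorname{supp}\tilde\zeta$ and $p_0=(-W,0)$. The merged stage is
$$h'=5H-\chi\cdot\big(\zeta(5H-V_\gamma)\big)\circ\pi,\qquad X_j'=\tilde\chi\cdot(\tilde\zeta X_j)\circ\pi .$$
We show that it has tolerance $36\delta$ and slope $c\min\{g,1/W\}$.

*(S1)* holds because $V_0$ does not involve $\mu$, $V_0(p_0)=0$, and $h'$ is constant for $\|w\|\ge3$.

*(S2).* A $\|\cdot\|_t$-unit direction moves one $v_b$ at speed at most $m$, and all others at speed at most $1/\Lambda$. The factor $1/m$ in $U$ and $Y$ then gives summed first derivatives $O(1)$ and summed second derivatives $O(\kappa m)$. The first two derivatives of both cutoffs are $O(1)$, and $\nabla^iX_j=O((\kappa m)^i)$. Lemma 3(b) transfers these bounds to the merged stage.

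*(S3).* Suppose $Z_j'\ne0$, where $j$ belongs to stage $b$. Then $\chi\zeta>0$, so $X'=X\circ\pi$ nearby. Also $\gamma_b(t)>0$, so every earlier stage has metric coefficient $\Lambda$. This handles indices in earlier stages. For earlier indices within stage $b$, the old bound (S3) grows by a factor $O(m^2)$.

*(S4).* On $\operatorname{supp}\zeta$, the drift $-7\delta(s+1)$ is at least $-35\delta$, so $V_\gamma\ge-36\delta$. For $s\ge1$, all $\gamma_b$ equal 1. For $s\le1$, the last term of $V_1$ equals 1. In both cases $V_1\ge\operatorname{err}-36\delta$. Finally, $h'\ge V_\gamma$ where $\chi\zeta>0$, and $h'=5H$ elsewhere.

*(S5).* We first claim that
$$\|\nabla(\zeta(5H-V_\gamma))\|_{t,*}\ge\zeta\min\{g,\delta/W\}\qquad(\gamma\ge\tfrac12,\ s\le2).\tag{4}$$
At most one $b$ has $\gamma_b'(t)>0$. Suppose this $b$ has $\partial_\gamma h_b>\delta$. Then $\|v_b\|<8$, so $\zeta$ is locally independent of $v_b$. Moreover $\|\nabla_{v_b}V_\gamma\|>g/m$ and $A_b=1/m$, which gives (4). In every other case,
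$$\partial_tV_\gamma\le\frac{2\delta}{mB}-\frac{7\delta}W=-\frac\delta W .$$
Since $\partial_t\zeta\ge0$ for $s\le2$, (4) again follows.

For $\gamma\le\frac12$, we have $\partial_\gamma h'\le0$, because $Y\le2HS(s+1)$. For $\gamma\ge\frac12$, we have $\partial_\gamma h'\le4\chi\zeta\mathbf 1_{s<2}$. So $\partial_\gamma h'>36\delta$ implies $s<2$ and $\chi\zeta>9\delta$. Now (4) and Lemma 3(c) give (S5).

**The final objective.** After $\ell$ layers of merging, we have one stage for all $k$ indices, with tolerance $1/200$ and slope $\Omega(1/W)$. Apply Lemma 4 to $u=2800\,h'(\frac12,\cdot)$.

Wherever $\|\nabla F\|\le c/W$, the lemma gives $h'(\frac12,w)<1/200$. Hence $\chi\zeta\ge2/5$ and $V_{1/2}<1/200$. For small $c$, the gradient bound of Lemma 4 and (4) force $s>2$. There $V_1=V_{1/2}$, so $\operatorname{err}\le1/100$.

The function $F$ is affine in $\mu$. Replace it by $kF(\cdot/k)$, and replace $X$ by $X(\cdot/k)$. Then (S2) and (S3) give (a) and (b), and (c) is preserved. ∎

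### B.3 Lower Bounds in Theorem 2

Fix $\eta$. All constants below depend only on $\eta$, and $\varepsilon$ is sufficiently small. Put
$$\alpha=\frac\eta{10},\quad\ell=\Big\lceil\frac2{\eta\alpha}\Big\rceil,\quad\delta=\frac{\delta_0}{20},\quad\Xi=\lceil\varepsilon^{-2/\eta}\rceil,\quad\varepsilon_1=\varepsilon^{1-\alpha},\quad T_1=\varepsilon^{2\alpha}T.$$
Let $k=m^\ell\le T_1$, so that $m\le\varepsilon^{-\alpha/2}$.

A sample $z$ will be a sequence of local maps $(G_j^z)_{j\le k}$. Write $\bar G_j$ for their mean over classes and samples. We require
$$\|G^z_j(x)\|\le\frac4{\varepsilon_1},\qquad\frac1K\sum_C\sup_{j,x}\operatorname{sd}_{P_C}\big(G_j^z(x)\big)\le\frac{4\sigma}{\varepsilon_1},\qquad\|\bar G_j(x)\|\le2.\tag{5}$$
Call $x$ *wrong* if there are unit vectors $G_j^*$ such that $\|\bar G_j(x)-G_j^*\|\le\delta$ for all $j$ and $\operatorname{err}(x,G^*)\ge1/32$.

**Lemma 6.** *There are a map $X$ and a rule converting each sample into a loss, both independent of the class distributions, with the following property. Whenever (5) holds, the losses satisfy Assumptions 1–3, and $X(w)$ is not wrong at any $\varepsilon$-stationary point $w$.*

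*Proof.* Put $\rho_R(y)(r)=R\rho(y(r)/R)$. With the maps of Lemma 5, define
$$f_0(w;z)=F_0(w)+\sum_j\big\langle\rho_R(Z_j(w)),\,G_j^z(X(w))\big\rangle .$$
Take $R$ to be a sufficiently large power of $\Xi$, and $\Lambda$ a still larger power.

By locality, $(y,x)\mapsto\langle\rho_R(y),G_j^z(x)\rangle$ is an average over $r$ of functions of $(y(r),x(r))$. Its first two derivatives are therefore at most $R\,\Xi^{O(1)}$. Its Hessian in $y$ is at most $\Xi^{O(1)}/R\le1$, and its gradient in $y$ has norm at most $\|G_j^z(x)\|$. That gradient is within $\delta$ of $G_j^z(x)$ when $\|y\|=O(k)$, because $\Pr_r(\|y(r)\|>R)\le\|y\|^2/R^2$.

By Lemma 5(b) and continuity, the terms of $\nabla f_0$ and $\nabla^2f_0$ that contain derivatives of $X$ total at most $\varepsilon$. Lemma 5(a), Minkowski's inequality and (5) now give:

- sample gradients $O(1/\varepsilon_1)$;
- average within-class standard deviation $O(\sigma/\varepsilon_1)$;
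- population smoothness $O(1)$ and initial gap $O(k)$.

For a large constant $A$, set
$$f(w;z)=\frac{\varepsilon_1^2}{A\beta}\,f_0\Big(\frac{\beta w}{\varepsilon_1};z\Big),$$
and rescale the argument of $X$ in the same way. Assumptions 1–3 hold, since $k\varepsilon_1^2/\beta\le\Delta$.

At an $\varepsilon$-stationary point, the population gradient of $f_0$ has norm at most $A\varepsilon^\alpha$. Up to an error $\varepsilon$, it equals $\nabla F_0+\sum_j\nabla Z_j^\top\mu_j$ for vectors with $\|\mu_j-\bar G_j\|\le\delta$. If $X(w)$ were wrong, these vectors would be nearly unit. Since $A\varepsilon^\alpha+\varepsilon\le c/(m\log(m\Lambda))$, Lemma 5(c) would give
$$\operatorname{err}(X(w),G^*)\le\tfrac2{100}+8\delta^2<\tfrac1{32},$$
a contradiction. ∎

We now give three random instances. Each satisfies (5) with probability $1-o(1)$. In each, a strategy can be simulated by reading records, with all other randomness independent of the frames. We show that $X(\hat w)$ is wrong with probability at least $0.99-o(1)$. Some instance satisfying Assumptions 1–3 then defeats the strategy.

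**Instance I: the Neyman term.** Let $k$ be the largest $\ell$-th power not exceeding $T_1$, so that $k\ge T_1/2^\ell$. Put
$$K_1=\lfloor\min\{K,\varepsilon_1^{-2}\}\rfloor,\qquad\nu=\frac{\sigma}{\varepsilon_1\sqrt{K_1}},\qquad N=\Xi^{22}.$$
Take $K_1$ independent chains. Combine their spaces by treating the chain index as an additional uniform coordinate of $r$.

Assign $\lfloor K/K_1\rfloor$ classes to each chain. Such a class draws a uniform record $i$ of its chain. It returns $G^i$ multiplied by $K/\lfloor K/K_1\rfloor\le2K_1$ in that chain's block, and zero in the other blocks. Unassigned classes return zero.

The population mean in each block is that chain's $\bar G$. Sample norms are at most $2\sqrt{K_1}(1+\nu)$. By Lemma 2(b), standard deviations are at most $2\sqrt{2K_1}\,\nu$. So (5) holds.

With at most $K_1k\nu_+^2/2000$ samples, at least half the chains satisfy the hypothesis of Lemma 2(c). Apply Lemma 2 to every chain and take a union bound. Concavity of $\min\{1,\cdot\}$ shows that the combined error is at least $1/32$. Together with Lemma 2(b), this makes $X(\hat w)$ wrong. Hence
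$$n_{\rm fix}\ge n_{\rm ad}\ge cT_1\Big(K_1+\frac{\sigma^2}{\varepsilon_1^2}\Big)\ge c\,\varepsilon^{4\alpha}\,T\Big(K+\frac{\sigma^2}{\varepsilon^2}\Big).\tag{6}$$

**Instance II: classes chosen in advance.** If $\sigma<\varepsilon_1$, then $\mathcal B_{\rm fix}\le2\varepsilon^{-2\alpha}TK$, and (6) suffices.

Otherwise take one chain with the same $k$ and $N$, and with $\nu=\sigma/\varepsilon_1\ge1$. Choose $s=\lceil\sigma K\rceil$ classes uniformly at random. Each returns $(K/s)G^i$ for a uniform record $i$. All other classes return zero. Sample norms are at most $2\nu/\sigma$, and the average standard deviation is at most $2\nu$. So (5) holds.

A strategy whose $n$ requests are chosen in advance reads at most $ns/K$ records in expectation. If $n\le10^{-5}k\nu^2K/s$, Markov's inequality and Lemma 2(c) make its output wrong with the required probability. Since $K/s\ge\frac12\min\{K,1/\sigma\}$, this and (6) give, in both cases,
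$$n_{\rm fix}\ge c\,\varepsilon^{6\alpha}\mathcal B_{\rm fix}.\tag{7}$$

**Instance III: the exploration term.** Put
$$\nu=\max\Big\{1,\Big(\frac{\sigma^2K}{\varepsilon_1T_1}\Big)^{1/3}\Big\},\qquad p=\Big(\frac{\varepsilon_1\nu}\sigma\Big)^2,\qquad N_0=\frac{\sigma^2K}{\varepsilon_1\nu}\le T_1\nu^2 .$$
Then
$$\frac Kp=\min\Big\{\frac{K\sigma^2}{\varepsilon_1^2},\ K^{1/3}\Big(\frac{T_1\sigma}{\varepsilon_1^2}\Big)^{2/3}\Big\},$$
which is at least $\varepsilon^{4\alpha}$ times the exploration term of $\mathcal B_{\rm ad}$.

Let $k$ be the largest $\ell$-th power not exceeding $\max\{1,N_0/\nu^2\}$, and let $N=\lceil A_\delta k\nu^2\log\Xi\rceil$. Then $k\le T_1$, and $N\ge N_0$ for small $\varepsilon$.

If $p>1$, then $K/p<K$. If $N>K/2$, then $K/p=O(T_1\sigma^2\varepsilon_1^{-2}\log\Xi)$. In either case, (6) already gives
$$n_{\rm ad}\ge c\,\varepsilon^{4\alpha}\frac{K}{p\log\Xi}.\tag{8}$$

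In the remaining case, assign the $N$ records of one chain to distinct, uniformly random classes. The class of record $i$ returns $\frac K{Np}G^i$ with probability $p$, and zero otherwise. All other classes return zero. The population mean is $\bar G$. Sample norms are at most $2\nu K/(N_0p)=2/\varepsilon_1$, and the average standard deviation is at most $2\nu/\sqrt p=2\sigma/\varepsilon_1$. So (5) holds.

Fix a record $i$, and consider the run in which its class always returns zero. Given the positions of the other records, this run is independent of the position of $i$, which is uniform among $K-N+1$ classes. The true run agrees with it until record $i$ first appears. So $n$ adaptive requests reveal record $i$ with probability at most $2pn/K$.

The expected number of records read is therefore at most $2Npn/K$. For $n\le cK/(p\log\Xi)$, this is at most $10^{-5}k\nu^2$. Markov's inequality and Lemma 2(c) make the output wrong with the required probability. Hence (8) holds in this case too.

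Combining (6) and (8) gives $n_{\rm ad}\ge c\,\varepsilon^{8\alpha}\mathcal B_{\rm ad}/\log\Xi$. Since $\eta=10\alpha$, this bound and (7) imply both lower bounds of Theorem 2 for sufficiently small $\varepsilon$. ∎
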